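# An Optimal Oracle Inequality for Model Selection in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model selection in stochastic contextual bandits when no candidate model is assumed to be correct. Given a sequence of features, let $\epsilon_d$ be the error with which the first $d$ of them approximate the mean reward. We give one algorithm that knows none of these errors and has regret
$$\widetilde O\Big(\min_{d\ge1}\big\{d\sqrt T+\epsilon_d\sqrt d\,T\big\}\Big)$$
for every bounded reward function, every context distribution and any number of actions. Up to logarithmic factors, this is the minimax regret of a learner who is told both $d$ and $\epsilon_d$. Earlier bounds have $d^2\sqrt T$ in place of $d\sqrt T$, and we show that black-box meta-algorithms cannot avoid this loss. The main tool is a result on partial learning: a $1/\kappa$ fraction of the samples needed to maximize a linear function already finds actions with a $1/\kappa$ fraction of its maximum value, over any action set. The algorithm is not computationally efficient.

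## 1 Introduction

A linear bandit algorithm needs features, and the features used in practice are only approximately right. Adding features reduces the approximation error but slows learning. With $d$ features and error $\epsilon_d$, the optimal regret is of order $d\sqrt T+\epsilon_d\sqrt d\,T$ up to logarithmic factors [LSW20]. In regression, model selection finds the best such trade-off automatically, and the resulting guarantee is called an oracle inequality. We ask whether a bandit learner can do the same.

**Correct and approximately correct models.** The difficulty already appears with two candidates. Suppose the learner has a fixed predictor of unknown quality and a correct $d$-dimensional model, and put $g=d/\sqrt T$. If the predictor has error $g/\kappa$, an oracle inequality allows regret about $gT/\kappa$. The learner can therefore play actions that look $g$-suboptimal only about $T/\kappa=d^2/(\kappa g^2)$ times. With these samples it must make sure that the predictor underestimates no action by $g$.

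Fitting the large model takes $\kappa$ times too many samples. Checking the predictor on an optimal design fails when $\kappa<\sqrt d$. An error of size $g$ may leave a trace of only $g/\sqrt d$ on the design, which is less than the error that must be forgiven. The learner needs a *tolerant* test, in the sense of [PRR06], that is cheaper than learning by the full factor $\kappa$.

The closest earlier work is that of Pacchiano et al. [PPA+20]. Building on CORRAL [ALNS17], they adapt to dimension and misspecification together, with regret $\widetilde O(d^2\sqrt T+\epsilon_d\sqrt d\,T)$. Later meta-algorithms [CDP20, PDGB20, CDD+21] also pay $d^2\sqrt T$ for an unknown dimension. When $d$ is known, the optimal rate is attainable without knowing $\epsilon_d$ [PPA+20], even for adversarial contexts [FGMZ20].

The idea of testing a model with fewer samples than it takes to learn it comes from Foster, Krishnamurthy and Luo [FKL19]; see also [MK22]. Those results assume a correct model and depend polynomially on the number of actions. On the negative side, adaptation has a polynomial price for general policy classes [MZ21], and for linear bandits when the target is the finite-action rate $\sqrt{dT}$ [ZN22].

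**Contributions.**

- **An optimal oracle inequality.** We prove the bound in the abstract (Theorem 3.1). It needs no realizability, eigenvalue condition, bound on the number of actions or burn-in period. It also has a version for models that are not nested.
- **A tolerant test.** We show that progress in maximizing a linear function can be made at least linear in the sample size, even under misspecification (Theorem 4.1). This gives the test described above.
- **A lower bound for black-box methods.** A method that competes with every base algorithm that happens to have low regret must pay $d^2\sqrt T$, up to logarithmic factors, even on exactly linear problems (Theorem 5.1).

## 2 Problem Statement

We use the model of [PPA+20]. In round $t$ the learner chooses a policy $\pi_t$ and observes an action set $\mathcal A_t$, drawn independently from an unknown distribution. It plays $a_t\sim\pi_t(\mathcal A_t)$ and receives $r_t=f(\mathcal A_t,a_t)+\xi_t$. Action sets are finite and of arbitrary size. The noise is centered and 1-sub-Gaussian, with a conditional law that depends only on $(\mathcal A_t,a_t)$. The only assumption on $f$ is $|f|\le1$.

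Write $\mathbb E^\pi$ for expectation over $\mathcal A$ and $a\sim\pi(\mathcal A)$. The gap of a policy and the regret are
$$\Delta(\pi)=\mathbb E\max_a f(\mathcal A,a)-\mathbb E^\pi f,\qquad R(T)=\sum_{t=1}^T\Delta(\pi_t).$$

The learner is given $M$ *models*. Model $i$ is a linear space $\mathcal L_i$ of bounded functions of $(\mathcal A,a)$, of dimension at most a positive integer $d_i$. Its unknown approximation error is
$$\epsilon_i=\min_{u\in\mathcal L_i,\ \|u\|_\infty\le1}\|f-u\|,\qquad\text{where }\ \|e\|=\mathbb E\max_{a\in\mathcal A}|e(\mathcal A,a)|.$$
Let $f_i$ be a minimizer. If some member of $\mathcal L_i$ is uniformly within $\epsilon$ of $f$, then rescaling it gives $\epsilon_i\le2\epsilon$. Our results thus cover the usual notion of misspecification.

**Conventions.** For a confidence level $\delta$, set
$$\iota=\lceil C_0\log(2MT/\delta)\rceil,\qquad\beta=\iota^{-3},$$
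where $C_0$ is a large absolute constant. The notation $\widetilde O$ hides powers of $\iota$.

Every numerical parameter passed to a subroutine, and its inverse, will be bounded by a fixed polynomial in $M,T,\iota$. We choose $C_0$ so that the logarithms of such quantities are at most $\iota/100$, and so that $\iota$ exceeds every absolute constant in the proofs. "With high probability" means with conditional failure probability at most $\mathrm{poly}(M,T,\iota)\,e^{-\iota}$ given the past.

## 3 The Fit-and-Audit Algorithm

**Theorem 3.1.** *With probability at least $1-\delta$, Algorithm 1 satisfies*
$$R(T)\le\widetilde O\Big(\min_{i\le M}\big\{Md_i\sqrt T+\epsilon_i\sqrt{d_i}\,T\big\}\Big).$$
*In particular, let $\mathcal L_1\subseteq\mathcal L_2\subseteq\cdots$ be nested with $\dim\mathcal L_d\le d$. Running the algorithm on those $\mathcal L_d$ for which $d\le2\sqrt T$ is a power of two gives*
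$$R(T)\le\widetilde O\Big(\min_{d\ge1}\big\{d\sqrt T+\epsilon_d\sqrt d\,T\big\}\Big).$$

The second statement follows from the first. Indeed, $M=O(\log 2T)$, rounding $d$ up cannot increase $\epsilon_d$, and the bound is trivial for $d>\sqrt T$.

### References and probes

The algorithm keeps a *reference* $q$, an estimate of $f$ with $|q|\le1$. To play *greedily* is to maximize $q$. The reference defines the costs
$$c(\mathcal A,a)=\max_bq(\mathcal A,b)-q(\mathcal A,a),\qquad C(\pi)=\mathbb E^\pi c.$$

A *probe* is a function $w$ with $\sum_a|w(\mathcal A,a)|\le1$ for every $\mathcal A$. Let $\langle w,e\rangle=\mathbb E\sum_aw(\mathcal A,a)e(\mathcal A,a)$. The *cost* of $w$ is $\langle|w|,c\rangle$, and we put
$$\|e\|_g=\sup\{\langle w,e\rangle:\ w\text{ has cost at most }g\}.$$
This seminorm satisfies $\|e\|_g\le\|e\|\le\|e\|_\infty$.

Let $\hat f$ be a known function with $|\hat f|\le1$. To *sample $f-\hat f$ on $w$*, play action $a$ with probability $|w(\mathcal A,a)|$ and record $\operatorname{sign}(w(\mathcal A,a))(r-\hat f(\mathcal A,a))$. With the remaining probability, play greedily and record $0$. The record has mean $\langle w,f-\hat f\rangle$ and is sub-Gaussian with variance proxy $5$. The policy played has the same cost as $w$.

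### Subroutines

The algorithm runs in phases, each with a scale $\eta$. The first subroutine reduces the contextual problem to a finite linear one.

**Lemma 3.2.** *Let $\dim\mathcal L\le2d$ and $d\eta\le g\le4$. The procedure $\mathsf{Frame}(\mathcal L,d,g)$ plays greedily for $\widetilde O(\eta^{-2})$ rounds. It returns a finite set $\mathcal W$ of probes, $K=4d$ base probes $w_1,\dots,w_K\in\mathcal W$, vectors $(x_w)_{w\in\mathcal W}$ in the unit ball of $\mathbb R^K$, and a linear map $\Theta:\mathcal L\to\mathbb R^K$.*

*With high probability, all probes in $\mathcal W$ have cost at most $g$, and the following holds. For all $u\in\mathcal L$ with $\|u\|_\infty\le2$ and all bounded $e$, writing $\alpha=\|e-u\|+3\beta\eta\sqrt d$,*
$$|\langle w,e\rangle-x_w^\top\Theta u|\le\alpha\quad\text{for all }w\in\mathcal W,\tag{1}$$
$$|\langle w_l,e\rangle-(\Theta u)_l|\le\alpha\quad\text{for all }l\le K,\tag{2}$$
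$$\|e\|_g\le16\max_{w\in\mathcal W}|x_w^\top\Theta u|+22\alpha.\tag{3}$$

For a distribution $\rho$ over probes, let $\operatorname{rms}_\rho(e)=(\mathbb E_{w\sim\rho}\langle w,e\rangle^2)^{1/2}$. The second subroutine tests this quantity at a cost that does not depend on any dimension.

**Lemma 3.3.** *Let $e=f-\hat f$ and $0<s\le1$. The procedure $\mathsf{Test}(\rho,s)$ takes $\widetilde O(s^{-2})$ samples of $e$ on probes drawn from $\rho$. With high probability, it rejects if $\operatorname{rms}_\rho(e)\ge s$ and accepts if $\operatorname{rms}_\rho(e)\le s/\iota$.*

Both lemmas are proved in Appendix A. The third subroutine is the main new ingredient and is constructed in Section 4.

**Proposition 3.4.** *Fix a frame, $e=f-\hat f$ and $0<\ell\le g\le4$, and let $z=(\langle w_l,e\rangle)_{l\le K}$. The procedure $\mathsf{Search}(g,\ell)$ takes $\widetilde O(K+K^2\ell/g^3)$ samples of $e$ on the base probes and returns a distribution $\rho$ on $\mathcal W$. For any fixed $\theta$ with $\max_w|x_w^\top\theta|\ge g$ and $\|z-\theta\|_2\le g/16$, with high probability*
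$$\mathbb E_{w\sim\rho}|x_w^\top\theta|\ge\ell/700.$$

### The algorithm

At scale $\eta$, a *claim* is a pair $(j,g)$ in which $g$ is an integer power of two and $d_j\eta\le g\le4$. It asserts that model $j$ is good enough for accuracy $g$. The claim is *valid* if $\epsilon_j\sqrt{d_j}\le\beta g$.

**Algorithm 1 (Fit-and-Audit).** Set $q=0$. For $\eta=4,2,1,\frac12,\dots$, run the following phase, stopping after $T$ rounds in total.

Play greedily for $\lceil M^2/\eta^2\rceil$ rounds. Then try the claims $(i,\gamma)$ in order of increasing $\gamma$. The *challengers* of $(i,\gamma)$ are all claims $(j,g)$ with $g\ge\gamma$. We abbreviate
$$k=d_i,\qquad d=d_j,\qquad\kappa=g/\gamma.$$

1. **Fit.** For each challenger with $d\ge k$, call $\mathsf{Frame}(\mathcal L_i+\mathcal L_j,d,g)$. Sample $f$ on each base probe $m=\lceil10\iota/(K\kappa\beta^2\eta^2)\rceil$ times, and let $y\in\mathbb R^K$ be the vector of averages. Let $P$ be the orthogonal projection onto $\Theta\mathcal L_i$. Find one $\hat f\in\mathcal L_i$ with $\|\hat f\|_\infty\le1$ such that, for all these challengers,
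$$\|Py-\Theta\hat f\|_2\le\sqrt K\,\tau_{j,g},\qquad\tau_{j,g}=\beta\big(\gamma/\sqrt k+3\eta\sqrt d+\eta\sqrt{k\kappa}\big).\tag{4}$$
If there is none, go to the next claim.

2. **Audit.** For each challenger, choose $\ell$ and $\rho$ as follows, and call $\mathsf{Test}(\rho,\ell/\iota)$ on $f-\hat f$.
   - If $k\le d\le k\kappa^2$, set $\ell=g/\sqrt d$. Let $\rho$ be uniform on this challenger's base probes from Step 1.
   - Otherwise, set $\ell=g$ if $d<k$, and $\ell=\gamma$ if $d>k\kappa^2$. Call $\mathsf{Frame}(\mathcal L_j+\mathbb R\hat f,d,g)$ and let $\rho=\mathsf{Search}(g/200,\ell/200)$.

3. **Accept.** If every test accepts, set $q=\hat f$ and end the phase. Otherwise go to the next claim.

If no claim is accepted, the phase ends with $q$ unchanged.

## 4 Tolerant Testing and Regret Analysis

### Partial learning from few samples

We begin with a statement about a single Gaussian observation. Let $\mathcal X=-\mathcal X$ be a finite subset of the unit ball of $\mathbb R^K$, and put $\|\theta\|_{\mathcal X}=\max_{x\in\mathcal X}x^\top\theta$. Call a pair $(\theta,z)$ *admissible* if $\|\theta\|_{\mathcal X}\ge g$ and $\|z-\theta\|_2\le g/16$.

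**Theorem 4.1.** *For all $g,\sigma>0$ there is a randomized rule $\hat x:\mathbb R^K\to\mathcal X$ such that, for every admissible pair and $Y\sim N(z,\sigma^2I)$,*
$$\mathbb E\,\hat x(Y)^\top\theta\ \ge\ \min\Big\{\frac g4,\ \frac{g^3}{128K\sigma^2}\Big\}.$$

Least squares attains a constant fraction of $g$ once $\sigma^{-2}$ is of order $K/g^2$. The theorem says that any fraction of this precision yields a proportional fraction of the value, whatever the shape of $\mathcal X$.

The proof reveals $Y$ gradually, and more slowly in directions of large posterior variance. This is a form of Eldan's stochastic localization [Eld13]. We then remove the prior by minimax duality, as is done for convex bandits in [BDKP15].

*Proof.* First let $(\theta,z)$ be drawn from a prior on finitely many admissible pairs. The best rule for this prior has value
$$G=\mathbb E\,\big\|\mathbb E[\theta\mid Y]\big\|_{\mathcal X}.$$
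We assume $G\le g/4$ and show that $G\ge g^3/(128K\sigma^2)$.

*Step 1: revealing $Y$ gradually.* Let $x\in\mathcal X$ be a maximizer of $x^\top\theta$, viewed as a function of $\theta$. For a posterior distribution, denote means by bars and centered variables by tildes. Define
$$F=\bar x^\top\bar\theta,\qquad\Sigma=\operatorname{Cov}(z),\qquad\lambda=\frac{g^2}{4K},\qquad B=\begin{cases}\lambda(\Sigma+\lambda I)^{-1}&\text{if }|F|<g/2,\\0&\text{otherwise.}\end{cases}$$
Note that $0\preceq B\preceq I$.

Fix a large $n$ and put $\omega=1/(n\sigma^2)$. Realize $Y$ as the average of conditionally independent vectors $Y_1,\dots,Y_n\sim N(z,I/\omega)$. At step $s$, compute $B$ from the posterior given $O_1,\dots,O_{s-1}$ and reveal
$$O_s=\sqrt\omega\,B^{1/2}Y_s+(I-B)^{1/2}\xi'_s,$$
where $\xi'_s$ is an independent standard Gaussian. Then $O_s=\sqrt\omega\,v+\xi$, where $v=B^{1/2}z$ and $\xi$ is standard Gaussian and independent of $(\theta,z)$ and the past.

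Since $Y$ is sufficient for $(Y_s)_s$, the observations $(O_s)_s$ are independent of $(\theta,z)$ given $Y$. Also $\bar x$ lies in the convex hull of $\mathcal X$. Jensen's inequality therefore gives, after any number $s$ of steps,
$$\mathbb E|F_s|\le\mathbb E\|\bar\theta_s\|_{\mathcal X}\le G.\tag{5}$$

*Step 2: the drift of $F$.* One observation reweights a support point with $B^{1/2}z=v'$ by the factor $\exp(\sqrt\omega\,v'^\top\xi+O(\omega))$. By Taylor's theorem, the posterior means of $x$ and $\theta$ change by
$$\sqrt\omega\operatorname{Cov}(x,v)\,\xi\qquad\text{and}\qquad\sqrt\omega\operatorname{Cov}(\theta,v)\,\xi,$$
up to errors $O(\omega(1+\|\xi\|_2^2))$. The implied constants depend only on $K$ and the support of the prior. Both changes are martingale increments, so the conditional expected change of $F$ is their expected inner product. This equals
$$\omega D+O(\omega^{3/2}),\qquad D=\big\langle\operatorname{Cov}(x,v),\operatorname{Cov}(\theta,v)\big\rangle_{\rm F}.$$

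Suppose $|F|<g/2$ and write $b=z-\theta$. Since $B\Sigma=\lambda(I-B)$,
$$D=\lambda\,\mathbb E[\tilde x^\top\tilde z]-\lambda\,\mathbb E[\tilde x^\top B\tilde z]-\big\langle\operatorname{Cov}(x,v),\operatorname{Cov}(b,v)\big\rangle_{\rm F},$$
with expectations under the current posterior. We bound the three terms using $\mathbb E\|\tilde x\|_2^2\le1$.

- We have $\mathbb E[\tilde x^\top\tilde z]=\mathbb E[x^\top\theta]-F+\mathbb E[\tilde x^\top b]\ge g/2-g/16$.
- Each eigenvalue of $B\Sigma B$ has the form $\lambda^2\mu/(\mu+\lambda)^2\le\lambda/4$. Hence $\mathbb E[\tilde x^\top B\tilde z]\le\sqrt{K\lambda/4}=g/4$.
- Since $\operatorname{Cov}(v)\preceq\lambda I$, every scalar variable $X$ satisfies $\|\operatorname{Cov}(X,v)\|_2^2\le\lambda\operatorname{Var}(X)$. Applying this to the coordinates of $x$ and $b$ bounds the last inner product by $\lambda g/16$.

Thus $D\ge\lambda g/8=g^3/(32K)$ when $|F|<g/2$, and $D=0$ otherwise.

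*Step 3: summing the drift.* By (5) and Markov's inequality, $|F_s|<g/2$ with probability at least $1/2$ for each $s$. Therefore
$$2G\ge\mathbb EF_n-F_0\ge\frac{n\omega}2\cdot\frac{g^3}{32K}-O(n\omega^{3/2}).$$
Letting $n\to\infty$ gives $G\ge g^3/(128K\sigma^2)$.

*Step 4: removing the prior.* Randomized rules form a convex, weak-$*$ compact subset of $L^\infty(\mathbb R^K;\mathbb R^{\mathcal X})$. For each pair $(\theta,z)$, the payoff is affine and weak-$*$ continuous in the rule, because the Gaussian density is integrable. By the minimax theorem, for each finite set of admissible pairs some rule attains the claimed bound on all of them. By the finite intersection property, one rule attains it on every admissible pair. ∎

Two obstacles separate this theorem from Proposition 3.4. The rewards are not Gaussian, which we handle by simulation (Lemma B.2). Also, the expectation might come from a rare event, and we cannot afford many repetitions. For this we use Borell's reverse hypercontractive inequality [Bor82]. Let $\xi'$ be standard Gaussian and put $T_\varrho\psi(\xi)=\mathbb E_{\xi'}\,\psi(\varrho\xi+\sqrt{1-\varrho^2}\,\xi')$. Then, under the standard Gaussian measure,
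$$\|T_\varrho\psi\|_{p'}\ge\|\psi\|_p\qquad\text{whenever }\psi\ge0,\ \ p'<p<1,\ \ 0\le\varrho\le\sqrt{\tfrac{1-p}{1-p'}}.\tag{6}$$

*Proof of Proposition 3.4.* Take the rule $\hat x$ of Theorem 4.1 for $\mathcal X=\{\pm x_w:w\in\mathcal W\}$ and $\sigma^2=g^3/(K\ell)$. Put $\varrho=1/(2\iota)$.

Apply Lemma B.2 to each base probe. With $\widetilde O(K+K/\sigma^2)$ samples this produces a vector $Y'$ within total variation $O(Ke^{-\iota})$ of $z+\varrho\sigma\xi$, where $\xi$ is standard Gaussian. By coupling, we may assume the two are equal. Let $\rho$ be the conditional law of $\hat x(Y'+\sqrt{1-\varrho^2}\,\sigma\xi')$ given $Y'$, with each point $\pm x_w$ identified with a corresponding probe $w$.

Let $\psi(\xi)$ be the mean of $|\hat x(z+\sigma\xi)^\top\theta|$ over the randomization of the rule. Then
$$\mathbb E_{w\sim\rho}|x_w^\top\theta|=T_\varrho\psi(\xi),\qquad\mathbb E\psi\ge\ell/128,\qquad0\le\psi\le\|\theta\|_2\le3\sqrt K.$$
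For $p=1-1/\iota$ it follows that
$$\|\psi\|_p\ge\mathbb E\psi\cdot\Big(\frac{\mathbb E\psi}{3\sqrt K}\Big)^{1/(\iota-1)}\ge\frac\ell{256}.$$
Now (6) with $p'=-\iota$ gives $\mathbb E(T_\varrho\psi)^{-\iota}\le(\ell/256)^{-\iota}$. By Markov's inequality, $T_\varrho\psi(\xi)<\ell/700$ has probability at most $(256/700)^\iota\le e^{-\iota}$. ∎

### Guarantees for one claim

Fix a claim $(i,\gamma)$ that is tried and one of its challengers $(j,g)$. Since $k\eta\le\gamma$ and $d\eta\le g$,
$$\frac{dk}{g^2}\le\frac1{\kappa\eta^2}.\tag{7}$$
Moreover, $\ell\ge g/\sqrt d$ in every case of the audit. For $d>k\kappa^2$ this holds because $\kappa\le\sqrt d$.

**Lemma 4.2 (Cost).** *With high probability, each challenger uses $\widetilde O(\eta^{-2})$ greedy rounds and $\widetilde O(1/(\kappa\eta^2))$ other rounds, whose policies have cost at most $g$.*

*Proof.* Lemma 3.2 accounts for the greedy rounds and the costs. The fit takes $Km=\widetilde O(d+1/(\kappa\eta^2))$ samples. The test takes $\widetilde O(\ell^{-2})\le\widetilde O(d/g^2)$ samples, and the search takes $\widetilde O(d+d^2\ell/g^3)$.

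Since $g\le4$, the terms $d$ and $d/g^2$ are covered by (7). If $d<k$, then $d^2\ell/g^3\le dk/g^2$, which is also covered by (7). If $d>k\kappa^2$, then $d^2\ell/g^3=(d/g)^2/\kappa\le1/(\kappa\eta^2)$. ∎

**Lemma 4.3 (Completeness).** *If $(i,\gamma)$ is valid, it is accepted with high probability.*

*Proof.* Validity means $\epsilon_i\le\beta\gamma/\sqrt k$. Consider a frame from Step 1. Applying the sub-Gaussian tail bound along an orthonormal basis of $\Theta\mathcal L_i$ gives, with high probability,
$$\|P(y-\mathbb Ey)\|_2^2\le10k\iota/m\le K\beta^2\eta^2k\kappa.$$
By (2), $\|\mathbb Ey-\Theta f_i\|_2\le\sqrt K(\epsilon_i+3\beta\eta\sqrt d)$. Hence $f_i$ satisfies all the constraints (4), and some $\hat f$ is found.

Put $u=f_i-\hat f$ and $e=f-\hat f$, so that $\|e-u\|=\epsilon_i$. In each frame from Step 1,
$$\|\Theta u\|_2\le2\sqrt K\,\tau_{j,g},\qquad\alpha\le\tau_{j,g}.\tag{8}$$

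Suppose first that $k\le d\le k\kappa^2$. Each of $\gamma/\sqrt k$, $\eta\sqrt d$ and $\eta\sqrt{k\kappa}$ is at most $\ell=g/\sqrt d$, the last by (7). So (2) and (8) give
$$\operatorname{rms}_\rho(e)\le3\tau_{j,g}\le15\beta\ell.$$

In the other two cases we use the frame of the challenger $(i,g)$, which has $4k$ base probes. By (3) and (8),
$$\|e\|_g\le86\sqrt k\,\tau_{i,g}\le86\beta\,(4\gamma+k\eta\sqrt\kappa).$$
If $d<k$, then $k\eta\sqrt\kappa\le\gamma\sqrt\kappa\le g=\ell$. If $d>k\kappa^2$, then $k\eta\sqrt\kappa\le(k/d)g\sqrt\kappa\le g/\kappa=\ell$. In both cases $\gamma\le\ell$. Every probe in the support of $\rho$ has cost at most $g$, so
$$\operatorname{rms}_\rho(e)\le\|e\|_g\le430\beta\ell.$$

Thus $\operatorname{rms}_\rho(e)\le\ell/\iota^2$ for every challenger, valid or not, and every test accepts. ∎

**Lemma 4.4 (Soundness).** *If the challenger $(j,g)$ is valid and $\|f-\hat f\|_g>g/12$, then its test rejects with high probability.*

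*Proof.* Put $e=f-\hat f$ and $u=f_j-\hat f$. The function $u$ lies in the space of the frame used by this audit, and
$$\alpha=\epsilon_j+3\beta\eta\sqrt d\le4\beta g/\sqrt d\le4\beta\ell.$$
Let $\theta=\Theta u$ and $z=(\langle w_l,e\rangle)_l$. By (3) and (2),
$$\max_w|x_w^\top\theta|\ge g/200,\qquad\|z-\theta\|_2\le8\beta g.$$

If $k\le d\le k\kappa^2$, we use $\|\theta\|_2\ge g/200$ to get $\operatorname{rms}_\rho(e)=\|z\|_2/\sqrt K\ge\ell/800$. Otherwise, Proposition 3.4 and (1) give
$$\operatorname{rms}_\rho(e)\ge\mathbb E_{w\sim\rho}|\langle w,e\rangle|\ge\ell/140000-4\beta\ell.$$
In both cases $\operatorname{rms}_\rho(e)\ge\ell/\iota$, so the test rejects. ∎

### Regret analysis

Call a reference *$g$-calibrated* if $|C(\pi)-\Delta(\pi)|\le(\Delta(\pi)+g)/2$ for every policy $\pi$. This implies
$$\Delta(\pi)\le2C(\pi)+g,\qquad C(\pi)+g\le\tfrac32(\Delta(\pi)+g).\tag{9}$$
Calibration is preserved when $g$ increases. Every reference is $4$-calibrated, since $C$ and $\Delta$ take values in $[0,2]$.

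**Lemma 4.5.** *If $q$ is $g$-calibrated and $\|f-\hat f\|_g\le g/12$, then $\hat f$ is a $(g/2)$-calibrated reference.*

*Proof.* Let $e=f-\hat f$. For any $\pi$, the probe $\frac g{C(\pi)+g}\,\pi\operatorname{sign}(e)$ has cost at most $g$. Hence, by (9),
$$\mathbb E^\pi|e|\le(C(\pi)+g)/12\le(\Delta(\pi)+g)/8.$$
Let $C'$ be the cost defined by $\hat f$, and let $h=\mathbb E\max_a\hat f-\mathbb E\max_af$. Then
$$C'(\pi)-\Delta(\pi)=h+\mathbb E^\pi e.$$
Taking $\pi$ optimal gives $h\ge-g/8$. Taking $\pi$ greedy for $\hat f$ gives $h\le g/8$. So $|C'(\pi)-\Delta(\pi)|\le\Delta(\pi)/8+g/4$ for all $\pi$, which is enough. ∎

*Proof of Theorem 3.1.* We may assume $T\ge M^2$, since otherwise the bound is trivial. A phase lasts at least $M^2/\eta^2$ rounds, so every phase that starts satisfies
$$M^2/\eta^2\le4T.\tag{10}$$
Gaps are nonnegative, so for the analysis we let the last phase run to its end. There are $\widetilde O(1)$ phases, each with $\widetilde O(M^2)$ pairs of a claim and a challenger. By a union bound, all the high-probability conclusions above hold together with probability at least $1-\delta$. We work on this event.

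Fix any model $i_\star$, with dimension bound $d_\star$ and error $\epsilon_\star$. Let $g_\star=g_\star(\eta)$ be the smallest power of two that is at least $\max\{d_\star\eta,\ \epsilon_\star\sqrt{d_\star}/\beta\}$. Then $g_\star(\eta/2)\ge g_\star(\eta)/2$.

*The reference at the start of each phase is $g_\star$-calibrated.* This holds in the first phase, where $g_\star\ge4$. Suppose it holds at scale $\eta$. If $g_\star>4$, then $g_\star(\eta/2)\ge4$ and there is nothing to prove.

Otherwise $(i_\star,g_\star)$ is a valid claim. By Lemma 4.3, the phase accepts some claim, and every claim it tries has $\gamma\le g_\star$. The accepted claim therefore had $(i_\star,g_\star)$ as a challenger. By Lemma 4.4, its estimate satisfies $\|f-\hat f\|_{g_\star}\le g_\star/12$. Lemma 4.5 completes the induction.

*The regret of a phase is $\widetilde O(M^2g_\star/\eta^2)$.* By Lemma 4.2, a phase has $\widetilde O(M^2/\eta^2)$ rounds, which settles the case $g_\star>4$. Otherwise every claim tried has $\gamma\le g_\star$. By (9), greedy rounds have gap at most $g_\star$. The other rounds of a challenger contribute
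$$\widetilde O\Big(\frac{2g+g_\star}{\kappa\eta^2}\Big)\le\widetilde O\Big(\frac{2\gamma+g_\star}{\eta^2}\Big)\le\widetilde O\Big(\frac{g_\star}{\eta^2}\Big).$$

Finally, the definition of $g_\star$ and (10) give
$$\frac{M^2g_\star}{\eta^2}\le4Md_\star\sqrt T+8\iota^3\epsilon_\star\sqrt{d_\star}\,T.$$
Summing over the phases proves the theorem. ∎

## 5 Lower Bound

Both terms of the nested bound in Theorem 3.1 are necessary even when $d$ and $\epsilon_d$ are known. For $T\ge d^2$, exactly linear problems force regret $\Omega(d\sqrt T)$ [LS20, Chapter 24]. Problems with uniform error $\epsilon$ force regret $\Omega(T\min\{1,\epsilon\sqrt{d/\log T}\})$ [LSW20].

We now show that the bound cannot be reached by treating base algorithms as black boxes.

**Theorem 5.1.** *There is an absolute constant $c_0>0$ with the following property. Let $d\ge1/c_0$, $U\ge d^2$ and $U^2/(c_0d^2)\le T\le e^{c_0d}$. Then there is a fixed finite action set in $\mathbb R^{d+1}$, containing an action $a_0$, for which the following holds. Any algorithm with expected regret at most $U$ on all linear problems where $a_0$ is optimal has expected regret at least $c_0d^2T/U$ on some linear problem.*

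The base algorithm that always plays $a_0$ has zero regret whenever $a_0$ is optimal. A meta-algorithm that stays within $\widetilde O(\sqrt T)$ of it meets the hypothesis with $U=\widetilde O(\sqrt T)$, for example when $T=d^5$ and $d$ is large. Its regret on linear problems is then $\widetilde\Omega(d^2\sqrt T)$. This is an analogue, for linear models, of the trade-off proved in [MZ21].

*Proof.* Let $\mathcal H=\{\pm d^{-1/2}\}^d$. Put $g=c_1d^2/U$ for a small constant $c_1$, and $n=\lceil100U/g\rceil$. If $c_0$ is small compared with $c_1$, then $n\le T/2$.

The actions are $a_0=(1,0)$ and $(0,a)$ for $a$ in a multiset $A\subseteq\mathcal H$ chosen below. The parameter is $(g/2,g\theta)$ with $\theta\in\mathcal H$, and rewards take the values $\pm1$.

Let the transcript $\mathsf t$ list the actions and rewards of the first $n$ plays outside $a_0$, or of all such plays if there are fewer. Let $L_{\mathsf t}(\theta)$ be its likelihood under $\theta$ divided by its average likelihood over $\mathcal H$. The rewards of $a_0$ do not depend on $\theta$, so the function $L_{\mathsf t}$ depends neither on the algorithm nor on $A$.

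There are at most $2^{(d+2)n}$ transcripts. Put $\Lambda=e^{d/256}$, and let $A$ consist of $\lceil e^{d/64}\rceil$ independent uniform points of $\mathcal H$. By Hoeffding's inequality and a union bound, we can fix $A$ so that
$$\operatorname*{avg}_{\theta\in A}L_{\mathsf t}(\theta)\ge\operatorname*{avg}_{\theta\in\mathcal H}\min\{L_{\mathsf t}(\theta),\Lambda\}-0.01\qquad\text{for every }\mathsf t.\tag{11}$$

Write $\mathbb P_{\mathcal H}$ and $\mathbb P_A$ for the joint laws when $\theta$ is uniform on $\mathcal H$ and on $A$. Flipping one coordinate of $\theta$ changes the mean of each action in $A$ by $2g/d$. Under $\mathbb P_{\mathcal H}$ the coordinates are independent, so the chain rule for relative entropy gives
$$\mathbb E\log L_{\mathsf t}(\theta)=I(\theta;\mathsf t)\le\sum_{l=1}^dI(\theta_l;\mathsf t\mid\theta_{-l})=O(ng^2/d)=O(c_1d).$$
The negative part of $\log L_{\mathsf t}(\theta)$ has mean at most $\mathbb E[1/L_{\mathsf t}(\theta)]\le1$. Markov's inequality now gives $\mathbb P_{\mathcal H}(L_{\mathsf t}(\theta)>\Lambda)\le0.01$. Together with (11), this yields $\mathbb P_A(E)\ge\mathbb P_{\mathcal H}(E)-0.02$ for every event $E$ determined by the transcript.

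Let $E$ be the event of fewer than $n$ plays outside $a_0$. Under $\mathbb P_{\mathcal H}$, we have $\max_{a\in A}a^\top\theta\le1/4$ except with probability $|A|e^{-d/32}\le0.01$. For such $\theta$, the action $a_0$ is optimal by a margin of $g/4$, so $E$ fails with probability at most $4U/(gn)\le0.04$. Hence $\mathbb P_A(E)\ge0.9$.

For $\theta\in A$, the action $a_0$ has gap $g/2$. The expected regret under $\mathbb P_A$ is therefore at least $0.9(T-n)g/2\ge gT/5$. ∎

## 6 Applications of Fit-and-Audit

### Unknown dimension and unknown misspecification

Suppose the reward is within $\epsilon_*$ of a linear function of the first $d_*$ features, and neither quantity is known. The regret bounds compare as follows.

| Method | Regret, up to logarithmic factors |
|---|---|
| EXP3.P meta-algorithm [PPA+20] | $d_*T^{2/3}+\epsilon_*\sqrt{d_*}\,T$ |
| CORRAL meta-algorithm [PPA+20] | $d_*^2\sqrt T+\epsilon_*\sqrt{d_*}\,T$ |
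| **Theorem 3.1** | $d_*\sqrt T+\epsilon_*\sqrt{d_*}\,T$ |
| Lower bound with $d_*,\epsilon_*$ known | $\min\{T,\ d_*\sqrt T+\epsilon_*\sqrt{d_*}\,T\}$ |

Our error measure averages over contexts. If the reward is arbitrary on a set of contexts of unknown probability $p$, the bound grows by only $\widetilde O(p\sqrt{d_*}\,T)$.

### A predictor of unknown quality

Let $q_0$ be any predictor with $|q_0|\le1$, such as a network trained on related data, and suppose a $d$-dimensional model is correct. Using $\mathbb Rq_0$ as a second model gives regret
$$\widetilde O\big(\min\{\sqrt T+\|f-q_0\|\,T,\ d\sqrt T\}\big).$$
A good predictor is exploited at its own accuracy, and a bad one costs only logarithmic factors.

### Non-parametric rewards

Suppose $\epsilon_d=O(d^{-s})$ for an unknown $s>1/2$. Choosing $d\approx T^{1/(2s+1)}$ in Theorem 3.1 gives regret $\widetilde O(T^{\frac12+\frac1{2s+1}})$. Optimizing the earlier bound $d^2\sqrt T+\epsilon_d\sqrt d\,T$ gives the exponent $\frac12+\frac2{2s+3}$, which is larger for every such $s$.

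## 7 Conclusion

For nested linear models and i.i.d. contexts, a bandit learner can attain the optimal trade-off between approximation and estimation without knowing where it lies. This is possible because partial progress on the residuals of a bad estimate is enough to expose it, and partial progress costs proportionally fewer samples.

Our result is statistical. The frames are exponentially large, the search rule comes from a minimax argument, and the logarithmic factors are not optimized. We leave open whether an efficient algorithm attains the same bound, and what the best dependence on $M$ is for models that are not nested.

## Appendix A: Omitted Proofs of Section 3

### Proof of Lemma 3.2

We treat policies as the arms of a linear bandit whose features are estimated from observed contexts, as in [HYF23].

*Construction.* Let $\nu=\beta\eta$, and let $\mathcal U$ be the ball of radius 2 in $(\mathcal L,\|\cdot\|_\infty)$. Take a $\nu$-net $\mathcal U_0\subseteq\mathcal U$ of size at most $(1+4/\nu)^{2d}$. For each $u_0\in\mathcal U_0$ and each power of two $b\in[\nu/4,1]$, let $\pi_{u_0,b}$ play an action maximizing $|u_0|-(b/g)c$.

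Play greedily for $N=\lceil\iota^2/\nu^2\rceil$ rounds. Let $\widehat C$ and $\langle\cdot,\cdot\rangle_N$ be the versions of $C$ and $\langle\cdot,\cdot\rangle$ that average over the observed contexts. The set $\mathcal W$ consists of the probes
$$w_{u_0,b}=p\,\pi_{u_0,b}\operatorname{sign}(u_0),\qquad p=\frac g{2(\widehat C(\pi_{u_0,b})+g)}\le1.$$
Apply Lemma B.1 to the linear functionals $\langle w,\cdot\rangle_N$ on $\mathcal L$. This gives the base probes and the vectors $x_w$. Setting $\Theta u=(\langle w_l,u\rangle_N)_{l\le K}$, we have $x_w^\top\Theta u=\langle w,u\rangle_N$.

*Concentration.* There are $e^{O(d\iota)}$ policies and net points, all fixed before the contexts are drawn. By Hoeffding's inequality, with high probability every policy cost and every pairing of an unscaled probe with a net point is estimated to within $\nu\sqrt d\le g/2$. For each $\pi=\pi_{u_0,b}$ this gives
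$$\frac g{4(C(\pi)+g)}\le p\le\frac g{C(\pi)+g},$$
so all probes have cost at most $g$. Passing from the net to $\mathcal U$ gives
$$|\langle w,u\rangle_N-\langle w,u\rangle|\le3\nu\sqrt d\qquad\text{for all }w\in\mathcal W,\ u\in\mathcal U.\tag{12}$$
Since $|\langle w,e-u\rangle|\le\|e-u\|$, this proves (1) and (2).

*Proof of (3).* Let $u_0\in\mathcal U_0$ and suppose $s=\|u_0\|_g\ge\nu$. Choose a power of two $b\in(s/4,s/2]$ and let $\pi=\pi_{u_0,b}$. A greedy action has zero cost, so $\max_a(|u_0|-(b/g)c)\ge0$ in every context. For every probe $w$ of cost at most $g$, it follows that
$$\mathbb E^\pi|u_0|-(b/g)C(\pi)\ge\big\langle|w|,\,|u_0|-(b/g)c\big\rangle\ge\langle w,u_0\rangle-b.$$
The supremum of the right side is $s-b\ge b$. Thus $\mathbb E^\pi|u_0|\ge b(C(\pi)+g)/g$, and so $\langle w_{u_0,b},u_0\rangle\ge b/4\ge s/16$.

Approximating any $u\in\mathcal U$ by a net point, we obtain
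$$\|u\|_g\le16\max_{w\in\mathcal W}|\langle w,u\rangle|+17\nu.$$
Combining this with (12) and $\|e\|_g\le\|u\|_g+\|e-u\|$ gives (3). ∎

### Proof of Lemma 3.3

We use Levin's method of spreading work across scales [Lev87]. The scales are $a=s/2,s,2s,\dots$ with $a\le2$, and there are at most $\iota/8$ of them.

At scale $a$, draw $\lceil8\iota^2a^2/s^2\rceil\le9\iota^2a^2/s^2$ probes independently from $\rho$. Sample each of them $\lceil160\iota/a^2\rceil$ times, and flag it if its average exceeds $a/2$ in absolute value. Reject if some scale has at least $\iota$ flags. This takes $\widetilde O(s^{-2})$ samples. With high probability, every average at scale $a$ has error less than $a/4$.

Let $Z=\langle w,e\rangle$ for $w\sim\rho$. Since $|Z|\le2$,
$$\mathbb EZ^2\le s^2/4+\sum_a4a^2\,\mathbb P(|Z|\ge a).$$
If $\mathbb EZ^2\ge s^2$, then some scale has $\mathbb P(|Z|\ge a)\ge s^2/(\iota a^2)$. The number of draws with $|Z|\ge a$ at that scale has mean at least $8\iota$. By the Chernoff bound it is at least $\iota$ with high probability, and all these draws are flagged.

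If $\mathbb EZ^2\le s^2/\iota^2$, then $\mathbb P(|Z|\ge a/4)\le16s^2/(\iota a)^2$ at every scale. The number of draws with $|Z|\ge a/4$ has mean at most $144$, so it is below $\iota$ with high probability. No other draw is flagged. ∎

## Appendix B: Ancillary Technical Results

The first lemma constructs a volumetric spanner [HK16] by the exchange argument used in [BMV23].

**Lemma B.1.** *Let $V$ be a nonempty finite set of vectors spanning a space of dimension $r$, and let $K\ge2r$. There are $v_1,\dots,v_K\in V$, not necessarily distinct, such that every $v\in V$ equals $\sum_lx_lv_l$ for some $x$ with $\|x\|_2\le1$.*

*Proof.* The case $r=0$ is trivial. Otherwise, work in the span of $V$ and choose the $v_l$ to maximize the determinant of $S=\sum_lv_lv_l^\top$. For $v\in V$, put $x_l=v_l^\top S^{-1}v$. Then $v=\sum_lx_lv_l$ and $\|x\|_2^2=v^\top S^{-1}v$.

Replacing $v_l$ by $v$ multiplies the determinant by $(1-v_l^\top S^{-1}v_l)(1+\|x\|_2^2)+x_l^2$, so this factor is at most 1. Summing over $l$ gives $(K-r)(1+\|x\|_2^2)+\|x\|_2^2\le K$. Hence $\|x\|_2^2\le r/(K-r+1)\le1$. ∎

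The second lemma turns sub-Gaussian samples into a Gaussian one. It uses the exponential Bernoulli factory of [DHKN17] and is in the spirit of the rejection kernels of [BBH18].

**Lemma B.2.** *Suppose we can draw i.i.d. sub-Gaussian samples with unknown mean $z$ and variance proxy 5. For any $s>0$, we can use $\widetilde O(1+s^{-2})$ samples to generate a variable within total variation $O(e^{-\iota})$ of $N(z,s^2)$.*

*Proof.* A *batch* is an average of $\lceil\iota^3/s^2\rceil$ fresh samples. Let $z_0$ be one batch and put $\mu=(z-z_0)/s$. Except with probability $2e^{-\iota}$, we have $|\mu|\le4/\iota$. Condition on such a $z_0$.

Draw a proposal $X\sim N(0,1)$, a count $J\sim\mathrm{Poisson}(2)$ and batches $z_1,\dots,z_J$. Let $U_l$ be $X(z_l-z_0)/s$ clipped to $[-1,1]$. With probability $\prod_{l\le J}(1+U_l)/2$, accept and return $z_0+sX$. Otherwise repeat with a new proposal.

Let $h(x)\in[-1,1]$ be the mean of a clipped variable given $X=x$. By the Poisson generating function, the proposal $x$ is accepted with probability $e^{h(x)-1}$. The accepted proposal therefore has density proportional to $e^{-x^2/2+h(x)}$.

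For $|x|\le2\sqrt\iota$, the unclipped variable has mean $x\mu\in[-\frac12,\frac12]$ and variance proxy at most $20/\iota^2$. Hence $|h(x)-x\mu|\le e^{-\iota}$ on this interval. Outside it, both the accepted proposal and $N(\mu,1)$ have mass $O(e^{-\iota})$. The two laws are thus within total variation $O(e^{-\iota})$, and the same holds for the output and $N(z,s^2)$.

Each proposal is accepted with probability at least $e^{-2}$. Except with probability $O(e^{-\iota})$, one of the first $8\iota$ proposals is accepted and these proposals use at most $\iota^2$ batches. We stop and return $z_0$ if this number of batches would be exceeded. ∎
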